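# A LAZY STRUCTURED TRUST REGION ALGORITHM AND THE EVALUATION COMPLEXITY OF PARTIALLY SEPARABLE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region gives each element of a partially separable function its own radius, in the hope of reaching a critical point with less work. We ask how much work the structure can save, counting evaluations of single elements.

Let the $p$ elements have Lipschitz $q$th derivatives, and let an evaluation return derivatives up to order $q$. For every choice of range spaces and Lipschitz constants, we determine the worst-case number of evaluations needed to reach an $\epsilon$-critical point, up to a factor $O(\log^2 p)$. The deterministic and the randomized answers come from one convex packing problem. The worst case is taken over closed convex feasible sets, and is dimension-free: each variable may be replaced by a block of variables.

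The deterministic bound is attained by a structured trust region algorithm in which each element also has its own center. For $q=2$, bounded overlap, a common Lipschitz constant $L$ and initial gap $F$, the complexity is $\Theta(p+p^{3/4}\sqrt L\,F\epsilon^{-3/2})$. Algorithms that evaluate all elements together need order $p\sqrt L\,F\epsilon^{-3/2}$ for small $\epsilon$. A second order upper bound is proved for the unconstrained case.

**Key words.** structured trust region, partial separability, evaluation complexity, lower bounds, randomized algorithms, convex constraints

**AMS subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction.

A large nonlinear objective is often a sum of pieces, each depending on a small part of the space. We consider

$$(P)\qquad \min_{x\in X} f(x)=\sum_{i=1}^p f_i(x),$$

where $X\subseteq\Re^n$ is closed and convex. The **element function** $f_i$ depends only on $P_ix$, the orthogonal projection of $x$ onto a known **range space** $R_i$.

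Conn, Gould, Sartenaer and Toint [5] gave each element its own trust region radius. Shahabuddin [15] simplified the radius updates and proved first and second order convergence under a shorter-step condition. Such trust regions are now also used in derivative-free optimization [9]. The motive stated in [15] is faster convergence, but the theorems there give no rate. Chen, Toint and Wang [4] later showed that one can use the structure and retain the $O(\epsilon^{-(q+1)/q})$ complexity of unstructured methods of order $q$ [1], which is optimal for general functions [2]. This leaves open how much a given structure can save.

Two neighboring questions have been answered. For convex elements, Dong et al. [6] obtain a number of evaluations nearly linear in $\sum_i\dim R_i$. For nonconvex finite sums, where every $R_i=\Re^n$ and the Lipschitz constants are equal, both the deterministic complexity [7] and the randomized complexity [8], [14], [17], [18] are known.

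We answer the nonconvex question for all range spaces and all Lipschitz constants $L_i$ of the $q$th derivatives. Let $F$ bound the initial gap, and define

$$\Lambda_\gamma:=\min\Big\{\sum_{i=1}^p \frac{L_i^{2/(q+1)}}{w_i^{\gamma}}\ :\ w>0,\ \sum_{i=1}^p w_iP_i\preceq I\Big\},\qquad K_\gamma:=F\Big(\frac{\sqrt{\Lambda_\gamma}}{\epsilon}\Big)^{(q+1)/q}.\tag{1.1}$$

Up to a factor $O(\log^2p)$, the number of element evaluations needed is $p+K_\gamma$. Here $\gamma=1$ for deterministic algorithms and $\gamma=q/(q+1)$ for randomized ones. The upper bounds have no logarithm, and the lower bounds have none when the overlap $\|\sum_iP_i\|$ is bounded.

The upper bounds hold in every dimension. The lower bounds, like those in [2], need room to hide directions, so they keep the pattern of the range spaces but replace each variable by a block. For sparsity patterns and small $\epsilon$, the hard problems are unconstrained. For general range spaces with large overlap, they use convex constraints. We count only evaluations, and not the work of minimizing models.

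The saving comes from giving each element its own *center*. Apart from periodic checks, an element is evaluated only when the iterate reaches the edge of that element's region. Component models built at different points appear in [11] and [12], and the reuse of slowly changing gradients appears in [3]. We combine these ideas with the equal error shares of the parallel criterion in [5], [15].

Section 2 contains the assumptions and the algorithm, and Section 3 the step and the radius update. Sections 4 and 5 prove the deterministic and randomized upper bounds. Section 6 proves the lower bounds and ends with the main result, Theorem 6.6. Section 7 treats second order points.

## 2. The Lazy Algorithm.

Norms are Euclidean, or the induced operator norms. An integer $q\ge1$ is fixed, and $c,C,c_1,C_0$ denote positive constants that depend only on $q$.

**Assumption 2.1.** *The subspaces $R_i$ are nonzero and span $\Re^n$, and $f_i(x)=f_i(P_ix)$.*

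**Assumption 2.2.** *Each $f_i$ is $q$ times differentiable, and $\nabla^qf_i$ is Lipschitz continuous with constant $L_i>0$.*

**Assumption 2.3.** *The starting point $x_0\in X$ satisfies $f(x_0)-\inf_Xf\le F$, where $F>0$.*

**Criticality and complexity.** Let $\alpha(x)$ be the least $\alpha\ge0$ such that $\nabla f(x)^Td\ge-\alpha\|d\|$ whenever $x+d\in X$. A point $x\in X$ is **$\epsilon$-critical** if $\alpha(x)\le\epsilon$, and **critical** if $\alpha(x)=0$. Without constraints, $\alpha(x)=\|\nabla f(x)\|$.

One **evaluation** returns the value and first $q$ derivatives of one element at one point. To **replicate** the structure $D$ times, let $x$ be an $n\times D$ matrix with the Frobenius norm, and let $f_i$ depend on $P_ix$. Replication does not change (1.1).

DEFINITION 2.4. *Fix $R_i,L_i,F$ and $\epsilon>0$. An instance consists of $D$, $X$, $x_0$ and elements satisfying Assumptions 2.1–2.3 in the replicated space. An algorithm knows everything except the elements, and may evaluate them anywhere.*

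*$N_{\rm det}$ is the least worst-case number of evaluations of a deterministic algorithm that always returns an $\epsilon$-critical point. $N_{\rm ran}$ is the infimum of the worst-case expected number over randomized algorithms that succeed on every instance with probability at least $2/3$.*

**The packing problem.** Write $a_i:=L_i^{1/(q+1)}$, and call $\omega:=\|\sum_iP_i\|$ the **overlap**. For coordinate subspaces, $\omega$ is the largest number of elements that share a variable. Feasible weights in (1.1) satisfy $w_i\le1$, and the objective tends to infinity as any $w_i\to0$, so the minimum is attained. Since $w_i=1/\omega$ is feasible,

$$\sum_ia_i^2\le\Lambda_\gamma\le\omega^\gamma\sum_ia_i^2.\tag{2.1}$$

For feasible $w$ and any numbers $t_i$, the Cauchy–Schwarz inequality gives

$$\sum_it_i\|P_id\|\le\Big(\sum_it_i^2/w_i\Big)^{1/2}\|d\|.\tag{2.2}$$

**Examples.** Let $q=2$ and $L_i=L$. Suppose that all elements use the same number of variables, and that each variable occurs in $\omega$ elements. Taking traces in (1.1) shows that the mean weight is at most $1/\omega$. By Jensen's inequality and (2.1), $\Lambda_\gamma=p\,\omega^\gamma L^{2/3}$. In units of $\sqrt L\,F\epsilon^{-3/2}$, the leading terms of the upper bounds are as follows.

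| | deterministic | randomized |
|---|---|---|
| from [1] and [17] | $p\,\omega^{1/2}$ | $p\,\omega^{1/4}$ |
| this paper | $p^{3/4}\omega^{3/4}$ | $p^{3/4}\omega^{1/2}$ |

The first row uses the Lipschitz constant $\omega L$ of $\nabla^2f$, and the mean-square constant $\sqrt{\omega p}\,L$ of the functions $pf_i$. Both entries improve by a factor $(p/\omega)^{1/4}$.

The overlap alone does not determine the answer. If one new variable is added to $k$ elements of a pattern with bounded overlap, then $\Lambda_\gamma$ has order $(p+k^{1+\gamma})L^{2/3}$.

**The trust region structure.** The algorithm keeps an error budget $\eta>0$. For each element it keeps an estimate $\sigma_i>0$ of $L_i$, a center $z_i$, and the radius

$$\Delta_i:=(\eta/\sigma_i)^{1/(q+1)}.$$

Let $T_i$ be the Taylor polynomial of degree $q$ of $f_i$ at $z_i$. It depends only on $P_iy$, and

$$\|\nabla^j(f_i-T_i)(y)\|\le\frac{L_i\|P_i(y-z_i)\|^{q+1-j}}{(q+1-j)!},\qquad 0\le j\le q.\tag{2.3}$$

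The subproblem is

$$(SP)\qquad\min_{y\in X}\ M(y):=\sum_{i=1}^p\Big(T_i(y)+2\eta\frac{\|P_i(y-z_i)\|^2}{\Delta_i^2}\Big),\qquad\|P_i(y-z_i)\|\le\Delta_i,\quad i=1,\dots,p.$$

A feasible point is **interior** if all $p$ inequalities are strict.

2.5. **The lazy algorithm.** *Given $x_0$ and initial values $\eta_0$ and $\sigma_{i,0}$, evaluate all elements at $x_0$. Iteration $k$ is as follows.*

1. *Set $y=x_k$, and $z_i=x_k$ for all $i$, using the stored derivatives at $x_k$.*
2. *Repeat the following at most $2p$ times. Replace $y$ by an acceptable point (Definition 3.1). If it is interior, go to step 3. Otherwise choose $i$ with $\|P_i(y-z_i)\|=\Delta_i$, evaluate $f_i$ at $y$, apply the test (3.1), and then set $z_i=y$.*
3. *Evaluate and test every element at $y$. Stop if $\alpha(y)\le\epsilon$.*
4. *Update according to the first case that applies.*
   - *Bad iteration: a test failed. Double $\sigma_i$ for each element that failed, and set $x_{k+1}=x_k$.*
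   - *Good iteration: step 2 moved a center $2p$ times. Set $x_{k+1}=y$.*
   - *Refining iteration: halve $\eta$, and let $x_{k+1}$ be whichever of $x_k$ and $y$ has the lower value of $f$.*

An iteration uses at most $3p$ evaluations.

## 3. The Step and the Update Mechanism.

DEFINITION 3.1. *A feasible point $y^+$ of (SP) is **acceptable** from $y$ if $M(y^+)\le M(y)$ and, in case $y^+$ is interior, it is critical for $M$ on $X$.*

The feasible set of (SP) is compact by Assumption 2.1, and every global minimizer is acceptable. No shorter-step condition is imposed.

Global minimization is not required either. For instance, let $q=2$ and $X=\Re^n$, so that $M$ is quadratic. If $\nabla^2M\succ0$, move toward the minimizer of $M$, stopping at the first boundary met. Otherwise choose $d\ne0$ with $d^T\nabla^2M\,d\le0$ and $\nabla M(y)^Td\le0$, and follow it to the boundary.

**The separation criterion.** The parallel criterion of [15] allows every element the same absolute error, whatever the size or sign of its predicted decrease. We keep that feature, and test derivatives as well. Element $i$ passes at $y$ if

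$$\Delta_i^{\,j}\,\|\nabla^j(f_i-T_i)(y)\|\le\eta,\qquad0\le j\le\min(q,2).\tag{3.1}$$

We suppose that $\sigma_{i,0}\le L_i$. If this fails, the results hold with $L_i$ replaced by $\max(L_i,\sigma_{i,0})$.

LEMMA 3.2. *Throughout the algorithm $\sigma_i\le2L_i$. There are at most $k_b:=\sum_i\lceil\log_2(L_i/\sigma_{i,0})\rceil$ bad iterations.*

*Proof.* By (2.3), the left side of (3.1) is at most $L_i\Delta_i^{q+1}=\eta L_i/\sigma_i$. So element $i$ can fail only while $\sigma_i<L_i$. Each bad iteration doubles at least one such estimate. □

LEMMA 3.3. *On a good iteration, $f(x_{k+1})\le f(x_k)-p\eta$.*

*Proof.* Initially $M(y)=f(x_k)$, and moving $y$ never increases $M(y)$. When the center $z_i$ is moved, the $i$th term of $M(y)$ changes from $T_i(y)+2\eta$ to $f_i(y)$. By (3.1), it falls by at least $\eta$. At the end of step 2 we therefore have $M(y)\le f(x_k)-2p\eta$. The tests in step 3 give $f(y)\le M(y)+p\eta$. □

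## 4. First Order Complexity Analysis.

It remains to see how small $\eta$ must become.

LEMMA 4.1. *If step 2 ends at an interior point $y$ and all tests are passed, then $\alpha(y)\le8\sqrt{\Lambda_1}\,\eta^{q/(q+1)}$.*

*Proof.* We have $\nabla f(y)-\nabla M(y)=\sum_ie_i$, where

$$e_i=\nabla(f_i-T_i)(y)-4\eta\Delta_i^{-2}P_i(y-z_i)\in R_i.$$

By (3.1) and Lemma 3.2,

$$\|e_i\|\le5\eta/\Delta_i=5\sigma_i^{1/(q+1)}\eta^{q/(q+1)}\le8a_i\eta^{q/(q+1)}.$$

If $y+d\in X$, then $\nabla M(y)^Td\ge0$, so $\nabla f(y)^Td\ge-\sum_i\|e_i\|\,\|P_id\|$. Now apply (2.2) with weights optimal for $\Lambda_1$. □

THEOREM 4.2. *Let Assumptions 2.1–2.3 hold, let $\sigma_{i,0}\le L_i$, and put*

$$\bar\eta:=\Big(\frac{\epsilon}{8\sqrt{\Lambda_1}}\Big)^{(q+1)/q},\qquad\eta_*:=\min(\eta_0,\bar\eta),\qquad k_r:=\lceil\log_2(\eta_0/\eta_*)\rceil.$$

*Algorithm 2.5 returns an $\epsilon$-critical point after at most*

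$$6F/\eta_*+p\,(4+3k_b+3k_r)\tag{4.1}$$

*evaluations. If $\sigma_{i,0}=L_i$ and $\eta_0=\bar\eta$, this is at most $4p+384K_1$.*

*Proof.* By Lemma 4.1, a refining iteration can occur only when $\eta>\bar\eta$. Hence there are at most $k_r$ of them, and $\eta\ge\eta_*/2$ throughout.

The values $f(x_k)$ never increase, so Lemma 3.3 allows at most $2F/(p\eta_*)$ good iterations. Add the bad iterations, the last iteration and the $p$ initial evaluations to obtain (4.1). Finally, $F/\bar\eta\le64K_1$. □

The iterations do not use $F$, the $L_i$ or the weights $w_i$. For any fixed starting values with $\sigma_{i,0}\le L_i$, the leading term of (4.1) as $\epsilon\to0$ is at most $384K_1$.

## 5. A Randomized Algorithm.

Lemma 4.1 must allow the errors of overlapping elements to point the same way. Random corrections make the errors uncorrelated. We use the recursive gradient estimate of [8], with Taylor polynomials as control variates as in [18]. The range spaces determine the radii, the sampling probabilities and the restart times. In this section $F$ and the $L_i$ are known.

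Let $\gamma=q/(q+1)$, let $w$ be optimal in (1.1), and put $\pi_i:=a_i^2w_i^{-\gamma}/\Lambda_\gamma$, so that $\sum_i\pi_i=1$. Define

$$\delta:=\frac{\epsilon}{40},\qquad\ell:=\big(\delta\Lambda_\gamma^{-(q+1)/2}\big)^{1/q},\qquad\lambda:=\frac{\epsilon}{2\ell},\qquad\bar k:=\Big\lceil\frac{32F}{\epsilon\ell}\Big\rceil.$$

The radii are now $\Delta_i:=\ell/\sqrt{\pi_iw_i}$, and the restart periods are $\tau_i:=\lceil1/\pi_i\rceil$. From (2.2), and from $L_i=(\Lambda_\gamma\pi_i)^{(q+1)/2}w_i^{q/2}$, we obtain

$$\sum_i\frac{\|P_is\|}{\Delta_i}\le\frac{\|s\|}{\ell},\qquad L_i\Delta_i^q=\delta\sqrt{\pi_i}.\tag{5.1}$$

5.1. **The sampled algorithm.** *Start with $z_i=x_0$ for all $i$. For $k=0,\dots,\bar k-1$, do the following.*

1. *For each $i$ such that $\tau_i$ divides $k$, evaluate $f_i$ and set $g_i=\nabla f_i(x_k)$.*
2. *For each $i$ with $\|P_i(x_k-z_i)\|>\Delta_i$, evaluate $f_i$ at $x_k$ and set $z_i=x_k$. This step does not change $g_i$.*
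3. *Form the model*
$$m_k(s):=\sum_i\big[T_i(x_k+s)-T_i(x_k)+(g_i-\nabla T_i(x_k))^Ts\big].$$
*Let $s_k$ minimize $m_k(s)+\frac\lambda2\|s\|^2$ subject to $x_k+s\in X$ and $\|s\|\le\ell$. Set $x_{k+1}=x_k+s_k$.*
4. *For each $i$, add $\nabla T_i(x_{k+1})-\nabla T_i(x_k)$ to $g_i$. With probability $\theta_{i,k}:=\|P_is_k\|/\Delta_i$, independently for each $i$, also evaluate $f_i$ at $x_k$ and $x_{k+1}$ and add $d_{i,k}(s_k)/\theta_{i,k}$, where*
$$d_{i,k}(s):=\nabla(f_i-T_i)(x_k+s)-\nabla(f_i-T_i)(x_k).$$

*Then choose one of $x_1,\dots,x_{\bar k}$ uniformly at random and evaluate all elements there. Return it if it is $\epsilon$-critical. Otherwise begin a new run from $x_0$.*

By (5.1), $\sum_i\theta_{i,k}\le1$. Let $e_k:=\sum_ig_i-\nabla f(x_k)$, with the values of $g_i$ used in step 3, and let $E_k:=\|e_k\|+2\delta$.

LEMMA 5.2. *For $\|s\|\le\ell$ we have $\|\nabla m_k(s)-\nabla f(x_k+s)\|\le E_k$. Moreover, $\sum_{k<\bar k}\mathbb E\,E_k^2\le16\delta^2\bar k$.*

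*Proof.* By step 2 and (5.1), every point $y$ between $x_k$ and $x_k+s$ has $\|P_i(y-z_i)\|\le2\Delta_i$. Use Assumption 2.2 if $q=1$. If $q\ge2$, use (2.3) with $j=2$, and $2^{q-1}/(q-1)!\le2$. In both cases

$$\|d_{i,k}(s)\|\le2L_i\Delta_i^{q-1}\|P_is\|=2\delta\sqrt{\pi_i}\,\|P_is\|/\Delta_i.\tag{5.2}$$

Since $\nabla m_k(s)-\nabla f(x_k+s)=e_k-\sum_id_{i,k}(s)$, the first claim follows from (5.1).

Let $\zeta_{i,j}$ be the change in the error of $g_i$ made by step 4 of iteration $j$. Given the past, these vectors are independent over $i$ and have mean zero. By (5.2), their second moments are at most $4\delta^2\pi_i\theta_{i,j}$. Also,

$$e_k=\sum_i\ \sum_{j=\tau_i\lfloor k/\tau_i\rfloor}^{k-1}\zeta_{i,j}.$$

The limits of summation are not random, so all cross terms in $\mathbb E\|e_k\|^2$ vanish. (This is why step 2 leaves $g_i$ unchanged.) A given $\zeta_{i,j}$ occurs for at most $\tau_i-1\le1/\pi_i$ values of $k$. Hence

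$$\sum_{k<\bar k}\mathbb E\|e_k\|^2\le4\delta^2\sum_{j<\bar k}\mathbb E\sum_i\theta_{i,j}\le4\delta^2\bar k.$$

Finally, $E_k^2\le2\|e_k\|^2+8\delta^2$. □

THEOREM 5.3. *Under Assumptions 2.1–2.3, Algorithm 5.1 returns an $\epsilon$-critical point with probability one. Its expected number of evaluations is at most $C(p+K_{q/(q+1)})$.*

*Proof.* Since $m_k(s_k)\le-\frac\lambda2\|s_k\|^2$, Lemma 5.2 gives

$$f(x_{k+1})-f(x_k)\le-\tfrac\lambda2\|s_k\|^2+E_k\|s_k\|\le-\tfrac\lambda4\|s_k\|^2+E_k^2/\lambda.$$

Sum over $k$ and take expectations. For an index $k$ uniform on $\{0,\dots,\bar k-1\}$, Markov's inequality gives

$$\Pr[\|s_k\|=\ell]\le\frac{8F}{\epsilon\ell\bar k}+\frac{256\delta^2}{\epsilon^2}\le0.41,\qquad\Pr[E_k>\epsilon/2]\le\frac{64\delta^2}{\epsilon^2}=0.04.$$

If neither event occurs, the ball constraint is inactive and $\alpha(x_{k+1})\le\lambda\ell+E_k\le\epsilon$. So a run succeeds with probability greater than $1/2$.

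In one run, step 1 uses at most $\sum_i(1+\pi_i\bar k)=p+\bar k$ evaluations. Before each move of $z_i$, the $\theta_{i,k}$ accumulated since its previous move sum to more than one. So step 2 uses at most $\bar k$ evaluations. Step 4 uses at most $2\bar k$ in expectation, and the final check uses $p$.

The runs are independent, so the expected total is at most $4p+8\bar k$. Lastly, $\bar k\le1+1280K_\gamma$. □

## 6. Lower Bounds.

We build a hard function shared by a group of elements, and then pack such groups into the given structure. Throughout, $(\gamma,\kappa)=(1,1)$ in the deterministic case and $(\gamma,\kappa)=(\frac q{q+1},\frac12)$ in the randomized case.

**A chain.** The following function adapts the gated chain of [2], with the radial normalization used in [17].

Let $u=(u_1,\dots,u_B)$ with $u_t\in\Re^h$, and let $\xi_1,\dots,\xi_B\in\Re^h$ be hidden unit vectors. Put

$$\varphi(v):=\sqrt{1+\|v\|^2},\qquad\mu_t:=\xi_t^Tu_t/\varphi(u_t),\qquad\mu_0:=1.$$

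Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[1/2,\infty)$. Define

$$G(u):=\sum_{t=1}^B\Big[\tfrac14\varphi(u_t)-\psi(\mu_{t-1})(1+\mu_t)\Big].$$

Since $|\mu_t|\le1$, we have $G(0)-\inf G\le2B$. The term containing $\psi(\mu_{t-1})$ is called *link $t$*. A point *solves* the chain if $\mu_B\ge1/2$.

LEMMA 6.1. *If $u$ does not solve the chain, then for some $t$ the direction $d=\xi_t-u_t$ in block $t$ is nonzero and satisfies $\nabla G(u)^Td\le-\|d\|/12$.*

*Proof.* Take the first $t$ with $\mu_t<1/2$, and write $\mu=\mu_t$ and $\varphi=\varphi(u_t)$. Then $d\ne0$, because $u_t=\xi_t$ would give $\mu=1/\sqrt2$. The derivatives along $d$ are

$$\dot\varphi=\mu-\varphi+\frac1\varphi,\qquad\dot\mu=\frac{1-\mu^2}{\varphi}-\frac{\mu}{\varphi^2}.$$

Since $\psi(\mu_{t-1})=1$ and $\psi'\ge0$, we have $\dot G=\frac14\dot\varphi-A\dot\mu$ for some $A\ge1$.

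If $\mu\ge0$, then $\dot\mu\ge(1-\mu^2-\mu)/\varphi\ge1/(4\varphi)$. So $\dot G\le\frac14(\mu-\varphi)\le-\varphi/8$.

If $\mu<0$, then $\dot\mu\ge(1-\mu^2)/\varphi>0$. Also $\mu\le-\mu^2/\varphi$, so $\dot\varphi\le(1-\mu^2)/\varphi-\varphi$. Hence $\dot G\le-\varphi/4$.

In both cases the claim follows from $\|d\|\le1+\|u_t\|\le\sqrt2\,\varphi$. □

**Sharing the chain.** We split $G$ among $m$ elements. In the deterministic case we follow the method of [16], [7], and set

$$G_i:=\sum_t\Big[\frac{\varphi(u_t)}{4m}-\beta_{t,i}\,\psi(\mu_{t-1})(1+\mu_t)\Big],\tag{6.1}$$

with hidden weights satisfying $0\le\beta_{t,i}\le2/m$ and $\sum_i\beta_{t,i}=1$.

In the randomized case, $h$ is a multiple of $m$, and each element *owns* $h/m$ coordinates of every block. The entries of the $\xi_t$ are independent and uniform on $\{\pm h^{-1/2}\}$. Let $\xi_{t,i}$ be the piece of $\xi_t$ owned by element $i$, padded with zeros, so that $\|\xi_{t,i}\|=m^{-1/2}$. Set

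$$G_i:=\sum_t\Big[\frac{\varphi(u_t)}{4m}-\psi(\mu_{t-1})\Big(\frac1m+\frac{\xi_{t,i}^Tu_t}{\varphi(u_t)}\Big)\Big].\tag{6.2}$$

In this case the direction in Lemma 6.1 remains feasible if $u$ is confined to the *cube* $\|u\|_\infty\le h^{-1/2}$.

LEMMA 6.2. *In both cases $\sum_iG_i=G$, and $\nabla^qG_i$ has Lipschitz constant at most $C_0m^{-\kappa}$.*

*Proof.* The identity is immediate. Along a line parametrized by arc length $\tau$, after a shift of $\tau$, the function $\varphi$ has the form $\sqrt{b^2+\tau^2}$ with $b\ge1$. A symmetric multilinear form is bounded by its values on the diagonal. So $1/\varphi$, and the derivatives of $\varphi$ and $1/\varphi$ of each positive order, are bounded independently of $h$.

Since $u_t/\varphi(u_t)=\nabla\varphi(u_t)$, the $(q+1)$st derivative of the $t$th summand of $G_i$ along $d=(d_1,\dots,d_B)$ has absolute value at most

$$Cm^{-\kappa}(\|d_{t-1}\|^2+\|d_t\|^2)^{(q+1)/2},\qquad d_0:=0.$$

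As $q+1\ge2$, these bounds sum to at most $Cm^{-\kappa}(2\|d\|^2)^{(q+1)/2}$. □

LEMMA 6.3. *Let $h$ be large enough in terms of $m$ and $B$. For (6.1), an adversary can prevent a deterministic algorithm from solving the chain with fewer than $mB/36$ evaluations. For (6.2), any algorithm solves it with fewer than $mB/36$ evaluations with probability at most $1/100$.*

*Proof.* Divide the first $rB$ evaluations into $B$ phases of length $r$.

*Deterministic case.* Let $r=\lceil m/2\rceil$ and $h>rB$. In phase $t$, set $\beta_{t,i}=0$ for the elements in the first $r-1$ evaluations. Before answering the $r$th, make $\beta_{t,\cdot}$ uniform on the other elements, of which there are at least $m/2$. At the same time choose $\xi_t$ orthogonal to block $t$ of every point submitted so far.

With these choices, $\mu_t=\dots=\mu_B=0$ at every point of phase $t$. So links $t+1,\dots,B$ vanish near these points, and each answer depends only on choices already made.

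If the algorithm stops after fewer than $rB$ evaluations, $\xi_B$ is still free. Complete the weights in the same way, and choose the remaining vectors orthogonal to the corresponding blocks of all submitted points and of the output. Then $\mu_B=0$ at the output.

*Randomized case.* Let $r=\lceil m/36\rceil$, and fix the algorithm's random bits. Consider the run in which evaluations in phase $t$ are answered with links $t+1,\dots,B$ deleted. If this run stops after fewer than $rB$ evaluations, count its output as the next point.

A point of phase $t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and on at most $r-1$ exposed pieces of $\xi_t$. Those pieces contribute at most $\sqrt{(r-1)/m}\le1/6$ to $\mu_t$. The unexposed signs are still independent and uniform. By Hoeffding's inequality,

$$\Pr[\mu_{t'}\ge1/3]\le e^{-h/72}\qquad\text{for each }t'\ge t.$$

Take $h\ge72\ln(100rB^2)$. With probability at least $0.99$, none of these events occurs at any of the first $rB$ points. The deleted links then vanish near each point, so this run coincides with the true run, and an early output has $\mu_B<1/3$. □

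**Many chains.** We now divide the gap $F$ among several groups.

LEMMA 6.4. *Let disjoint groups $J$ of elements be given, with sizes $m_J$ and numbers $a_J>0$. For a suitable constant $c_1$, put*

$$\Gamma:=\sum_Ja_J^2m_J^{1+\gamma},\qquad Q:=c_1F(\sqrt\Gamma/\epsilon)^{(q+1)/q},$$

*and suppose that $Q\ge4\sum_Jm_J$. Then the groups can be given rescaled chains in separate variables $u^J$, so that the following hold.*

(a) *The gap from the origin is at most $F$.*

(b) *The $q$th derivative of each element of $J$ has Lipschitz constant at most $a_J^{q+1}$.*

(c) *Finding a $2\epsilon$-critical point requires at least $Q/500$ evaluations of these elements. In the randomized case this bounds the expected number at success probability $2/3$, and it also holds if each chain is confined to its rescaled cube.*

*Proof.* Put $\nu_J:=a_J^2m_J^{1+\gamma}/\Gamma$ and

$$\eta:=\big(48C_0^{1/(q+1)}\epsilon/\sqrt\Gamma\big)^{(q+1)/q},\qquad\rho_J:=(C_0\eta\,m_J^{1-\kappa})^{1/(q+1)}/a_J.$$

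Choose $c_1$ so that $Q=F/(2\eta)$. Give group $J$ a chain of length $B_J:=\lfloor Q\nu_J/m_J\rfloor$, with elements $m_J\eta\,G_i(u^J/\rho_J)$. If $B_J=0$, its elements are zero. Then (b) follows from Lemma 6.2, and the gap is at most $2\eta\sum_Jm_JB_J\le F$.

Call $\nu_J$ the mass of $J$. The groups with $B_J=0$ have total mass at most $\sum_Jm_J/Q\le1/4$. Every other group has $m_JB_J\ge Q\nu_J/2$.

In both cases $1-\frac{1-\kappa}{q+1}=\frac{1+\gamma}2$. So by Lemma 6.1, an unsolved chain has a feasible unit direction along which it descends at rate at least

$$\frac{m_J\eta}{12\rho_J}=4\epsilon\sqrt{\nu_J}.$$

Combine these orthogonal directions with coefficients proportional to $\sqrt{\nu_J}$. It follows that at a $2\epsilon$-critical point the unsolved chains have mass at most $1/4$. The solved chains then have mass at least $1/2$.

In the deterministic case, run the adversaries of Lemma 6.3 side by side. Each solved chain costs at least $Q\nu_J/72$ evaluations, for a total of at least $Q/144$.

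In the randomized case, draw the chains independently. Apply Lemma 6.3 to each chain, conditioning on the others. The chains solved with fewer than $m_JB_J/36$ evaluations have expected mass at most $1/100$. Their mass thus exceeds $1/4$ with probability at most $1/25$. So with probability at least $2/3-1/25$, the algorithm uses at least $Q/288$ evaluations. This gives (c). □

Put $H:=1+\ln p$ and $\mathcal H:=\min(\omega,H^2)$. We first treat unconstrained problems.

THEOREM 6.5. *Restrict Definition 2.4 to instances in which $X$ is the whole space. There is a constant $c$ for which the following hold, in both the deterministic and the randomized case.*

(a) *At least $cK_\gamma/\omega$ evaluations are needed, provided this number is at least $p$.*

(b) *If the $R_i$ are coordinate subspaces, the same holds with $\mathcal H$ in place of $\omega$.*

(c) *An algorithm that always evaluates all $p$ elements together needs at least $c\,pF(\max_iL_i)^{1/q}\epsilon^{-(q+1)/q}$ evaluations, provided this number is at least $p$.*

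*Proof.* Suppose that the range spaces in each group $J$ contain a common unit vector $v_J$, and let $a_J:=\min_{i\in J}a_i$. Give each group its own set of columns $x^J$ of the replicated variable, and set $u^J=(x^J)^Tv_J$. Then $u^J$ depends only on $P_ix$ for each $i\in J$. The map $x\mapsto(u^J)$ has orthonormal rows, so it preserves gradient norms and Lipschitz constants. Set all other elements to zero. Lemma 6.4 then applies, and it remains to choose the groups.

For (a), use all singletons. By (2.1), $\Gamma\ge\Lambda_\gamma/\omega$, and so $Q\ge c_1K_\gamma/\omega$. For (c), use one singleton with the largest $L_i$. Each evaluation of that element costs the algorithm $p$ evaluations.

For (b) we use the greedy covering argument of Lovász [10]. Let $\bar a=\max_ia_i$. Set aside the elements with $a_i<\bar a/p$, and put $m_i=p$ for them. Divide the rest into at most $1+\log_2p$ classes, in each of which the $a_i$ differ by a factor of at most two.

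Within a class, repeatedly pick a variable used by the most remaining elements, and remove those elements as a group. Let $m_i$ be the size of the group containing $i$.

Fix a variable and a class, and list the elements of the class that use the variable, in order of removal. The $j$th from the end has $m_i\ge j$, by the greedy choice. Hence the sum of $1/m_i$ over all elements using the variable is at most $1+(1+\log_2p)H\le3H^2$. So the weights $w_i=1/(3H^2m_i)$ are feasible in (1.1), and

$$\Lambda_\gamma\le3H^2\sum_ia_i^2m_i^\gamma\le3H^2(4\Gamma+\bar a^2)\le24H^2\Gamma.$$

The last step uses $\Gamma\ge\bar a^2/4$. Thus $Q\ge c_1K_\gamma/(24H^2)$. Together with (a), this proves (b). □

General range spaces can have large overlap even when no two of them share a direction. For these we use the dual of the packing problem. This gives the main result.

THEOREM 6.6. *For all range spaces satisfying Assumption 2.1, and all $L_i,F,\epsilon>0$, the complexities of Definition 2.4 satisfy*

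$$c\Big(p+\frac{K_1}{\mathcal H}\Big)\le N_{\rm det}\le C\,(p+K_1),$$

$$c\Big(p+\frac{K_{q/(q+1)}}{\mathcal H}\Big)\le N_{\rm ran}\le C\,(p+K_{q/(q+1)}),$$

*where $\mathcal H=\min(\omega,(1+\ln p)^2)$.*

*Proof.* The upper bounds are Theorems 4.2 and 5.3. We prove the lower bounds in four parts.

(i) *The term $p$.* Take $D=p$, and let $v_j$ be a matrix of norm one whose only nonzero column is the $j$th, which lies in $R_j$. Let $X$ be the ball of radius $F/(2\epsilon)$ about $x_0=0$. For a random index $j$ and a random sign, put $f_j=\pm2\epsilon\langle v_j,x\rangle$, and let the other elements vanish.

An $\epsilon$-critical point lies on the sphere within $30^\circ$ of $\mp v_j$. These $2p$ sets are disjoint. Fix the algorithm's random bits, and follow the run in which all answers are zero for at most $p/12$ evaluations. It meets element $j$ with probability at most $1/12$. Its output, if there is one, is correct for at most one of the $2p$ instances.

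So the algorithm succeeds within $p/12$ evaluations with probability at most $1/12+1/2$. To succeed with probability $2/3$, it needs at least $p/144$ evaluations in expectation.

By this and Theorem 6.5(a), it remains to prove the bound $cK_\gamma/H^2$.

(ii) *Choosing a group.* Let $w$ be optimal in (1.1), and put $\pi_i=a_i^2w_i^{-\gamma}/\Lambda_\gamma$. The problem is convex and strictly feasible. So it has a multiplier $W_0\succeq0$ with

$$\operatorname{tr}(P_iW_0)=\gamma a_i^2w_i^{-\gamma-1},\qquad\operatorname{tr}W_0=\sum_iw_i\operatorname{tr}(P_iW_0)=\gamma\Lambda_\gamma.$$

For some $m$ there is a group $J$ of $m$ elements with $\pi_i\ge1/(mH)$. Otherwise the $m$th largest $\pi_i$ would be below $1/(mH)$ for every $m$, contradicting $\sum_i\pi_i=1$. Put

$$W:=\frac{W_0}{\gamma\Lambda_\gamma}+\frac1m\sum_{i\in J}\frac{P_i}{\dim R_i},\qquad b_i:=\sqrt{\operatorname{tr}(P_iW)}.$$

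Then $\operatorname{tr}W=2$, and $b_i^2\ge\max(\pi_i/w_i,\,1/m)$ for $i\in J$. Hence

$$a_i^2b_i^{2\gamma}\ge\Lambda_\gamma\pi_i^{1+\gamma}\ge\Lambda_\gamma(mH)^{-1-\gamma}=:a_J^2,\qquad i\in J.\tag{6.3}$$

For this single group, $\Gamma\ge\Lambda_\gamma/H^2$, and so $Q\ge c_1K_\gamma/H^2$. If $Q<4m$, part (i) finishes the proof. Otherwise we embed the chain of Lemma 6.4, and set the elements outside $J$ to zero. We describe the embedding before the rescaling by $\rho_J$ and $m\eta$.

(iii) *The embedding.* Let $U=W^{1/2}$ and $V_i=P_iU/b_i$. In the Frobenius inner product, $\|U\|^2=2$, $\|V_i\|=1$ and $\langle V_i,U\rangle=b_i$.

For each scalar coordinate $u^{(j)}$ of the chain, give $x$ two $n\times n$ blocks $x_j'$ and $x_j''$. Let $o(j)\in J$ be the owner of that coordinate, chosen arbitrarily in the deterministic case. Define $x=\mathcal Eu$ by

$$x_j'=u^{(j)}U,\qquad x_j''=u^{(j)}V_{o(j)}.$$

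Then $\|\mathcal Eu\|=\sqrt3\|u\|$. Let $X$ be the image under $\mathcal E$ of the whole space in the deterministic case, and of the cube in the randomized case. It does not depend on the hidden data.

From an arbitrary $x$, element $i\in J$ reads two vectors $u$ and $v$, given by

$$u^{(j)}=\langle V_i,x_j'\rangle/b_i,\qquad v^{(j)}=\langle V_i,x_j''\rangle/b_i.$$

This linear map depends only on $P_ix$ and has norm $1/b_i$. At $x=\mathcal Eu$ it recovers $u$, and it gives $v^{(j)}=u^{(j)}/b_i$ on the coordinates owned by $i$.

In the deterministic case, element $i$ is $G_i(u)$. After rescaling, its Lipschitz constant is at most $a_J^{q+1}b_i^{-(q+1)}\le L_i$, by (6.3). An $\epsilon$-critical point in $X$ gives a $\sqrt3\,\epsilon$-critical point of the chain. So Lemma 6.4 proves the deterministic bound.

(iv) *The randomized case.* Here we must save a factor $b_i$ in the Lipschitz constant. Fix a smooth, compactly supported function $\chi$ with $\chi(\tau)=\tau$ on $[-1,1]$. In (6.2), replace $\xi_{t,i}^Tu_t$ by

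$$\frac{b_i}{\sqrt m}\,\chi\big(\sqrt m\,\xi_{t,i}^Tv_t\big).$$

On the cube, $|\xi_{t,i}^Tu_t|\le1/m$. So on $X$ the argument of $\chi$ has absolute value at most $1/(b_i\sqrt m)\le1$, and the elements are unchanged there.

The vector $\sqrt m\,\xi_{t,i}$ has norm one, and $1/m\le b_i/\sqrt m$. The proof of Lemma 6.2 therefore bounds the Lipschitz constant in the variables $(u,v)$ by $C_0b_im^{-1/2}$, provided $C_0$ was chosen large enough. After composing with the reading map and rescaling, the constant is at most $a_J^{q+1}b_i^{-q}\le L_i$, by (6.3).

The proof of Lemma 6.3 used two properties of element $i$. Its first $t$ links are determined by $\xi_1,\dots,\xi_{t-1}$ and $\xi_{t,i}$, and each link $t'$ has the factor $\psi(\mu_{t'-1})$. Both still hold, with $u$ the vector read by the evaluated element. So Lemmas 6.3 and 6.4 apply, and at least $Q/500$ evaluations are needed in expectation. □

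For bounded overlap and $L_i=L$, Theorem 6.6 and (2.1) show that both complexities have order

$$p+p^{(q+1)/(2q)}L^{1/q}F\epsilon^{-(q+1)/q}.$$

By Theorem 6.5(c), evaluating all elements together loses a factor of order $p^{(q-1)/(2q)}$ for small $\epsilon$.

## 7. Second Order Complexity for the Unconstrained Case.

Let $X=\Re^n$, $q\ge2$ and $\epsilon_2>0$. We make two changes to Algorithm 2.5. An interior point is acceptable only if it also satisfies $\nabla^2M(y)\succeq0$, and step 3 stops only if also $\nabla^2f(y)\succeq-\epsilon_2I$. Both kinds of step described in Section 3 remain acceptable. Put $\Omega:=\|\sum_ia_i^2P_i\|$.

THEOREM 7.1. *Under the assumptions of Theorem 4.2, the modified algorithm returns $y$ with $\|\nabla f(y)\|\le\epsilon$ and $\nabla^2f(y)\succeq-\epsilon_2I$. The bound (4.1) holds with*

$$\bar\eta:=\min\Big\{\Big(\frac{\epsilon}{8\sqrt{\Lambda_1}}\Big)^{\frac{q+1}q},\ \Big(\frac{\epsilon_2}{8\Omega}\Big)^{\frac{q+1}{q-1}}\Big\}.$$

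*If $\sigma_{i,0}=L_i$ and $\eta_0=\bar\eta$, the number of evaluations is at most*

$$C\big(p+K_1+F(\Omega/\epsilon_2)^{(q+1)/(q-1)}\big).$$

*Proof.* Suppose that step 2 ends at an interior point and all tests are passed. The symmetric matrix $\nabla^2(f_i-T_i)(y)$ has range in $R_i$. So (3.1) bounds it below by $-\eta\Delta_i^{-2}P_i$. By Lemma 3.2,

$$\nabla^2f(y)\succeq\nabla^2M(y)-5\eta\sum_i\Delta_i^{-2}P_i\succeq-8\eta^{(q-1)/(q+1)}\,\Omega I.$$

Together with Lemma 4.1, this shows that a refining iteration requires $\eta>\bar\eta$. The rest of the proof of Theorem 4.2 is unchanged. □

For $q=2$, bounded overlap and $L_i=L$, the extra cost of second order criticality is $O(FL^2\epsilon_2^{-3})$ evaluations of *single elements*. The corresponding bound for cubic regularization [13] is that many evaluations of the *whole function*.

## 8. Conclusions.

In the dimension-free worst case, the packing problem (1.1) determines how many evaluations a partially separable structure can save, up to a factor $O(\log^2p)$. A structured trust region attains the deterministic bound once its centers are separated as well as its radii. Randomization lowers the exponent of the weights from $1$ to $q/(q+1)$, and gains only a constant factor when the overlap is bounded.

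We have not closed the logarithmic gap for large overlap, and we do not claim that the second order bound is optimal. The lower bounds do not cover elements of a fixed small dimension. The lazy algorithm may solve one subproblem per element evaluation, so its advantage concerns problems in which evaluations dominate the cost.
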